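# Arbitrary convergence sets of a weighted algorithm for variational inequality over the fixed point set of a nonexpansive mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Iemoto, Hishinuma, and Iiduka solve monotone variational inequalities over $\mathrm{Fix}(T)$ by means of the mapping $(1-\alpha)I+\alpha T$, and they recommend a weight $\alpha>1/2$. We determine how convergence of their algorithm can depend on $\alpha$ when the step sizes are $\rho n^{-a}$ and the averaging parameter is constant. For each $a\in(0,1)$, the set of weights giving convergence can be any $F_{\sigma\delta}$ subset of $(0,1)$, such as $(0,1/2]$ or the set of rational weights. For a continuous operator in finite dimensions and a fixed initial point, no other sets occur. Our examples minimize a linear function over a cylinder in $\mathbb R^3$, and they satisfy the residual condition of the known convergence theorems for every weight and every initial point. They also show that the ranges $a>1$ and $a>1/2$ in those two theorems cannot be enlarged. For $1/2<a\le1$, under the residual condition and boundedness assumptions, we prove that convergence of all runs depends on the parameters only through one explicit number. This number is independent of $\alpha$ exactly when $a=1$.

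**MSC:** 47H09; 47J20; 47J25; 90C25

**Keywords:** variational inequality problem; fixed point set; strongly nonexpansive mapping; convergence set; counterexample

## 1 Introduction

This paper concerns the limits of an iterative algorithm for the following problem in a real Hilbert space $H$. Given a monotone, hemicontinuous operator $A$ and a nonexpansive mapping $T$,

$$\text{find } z\in \mathrm{Fix}(T)\text{ such that }\langle y-z,Az\rangle\ge0\text{ for all }y\in \mathrm{Fix}(T).\tag{1}$$

The *hybrid steepest descent method* [1] solves Problem (1) when $A$ is strongly monotone and Lipschitz continuous. Without strong monotonicity there may be many solutions, and iterates that approach the solution set need not converge. For convex minimization in finite dimensions, [2, 3] give conditions under which the distance to the solution set tends to zero. Convergence to a single solution is usually derived from a summability condition that links the step sizes to the geometry of the constraint [4, 5]; see [6] for a recent use of such a condition.

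Iiduka [7] and Iemoto, Hishinuma, and Iiduka [8] instead impose conditions on the generated sequence. Reference [8] studies

$$y_n=\bigl((1-\alpha)I+\alpha T\bigr)(x_n-r_nAx_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)y_n,\tag{2}$$

where $\alpha\in(0,1)$ and $\limsup_n\alpha_n<1$. The weight $\alpha=1/2$ gives the algorithm in [7]. The two conditions used there are the residual condition

$$\|x_n-y_n\|/r_n\to0\tag{V}$$

and the following sign condition on the solution set of Problem (1), which is assumed to be nonempty:

$$\text{there is } n_1\text{ such that }\langle x_n-u,Ax_n\rangle\ge0\text{ for all }n\ge n_1\text{ and all solutions }u.\tag{$\Omega$}$$

Suppose that $\mathrm{Fix}(T)\neq\emptyset$, that $\{Ax_n\}$ is bounded, and that (V) holds. Then $\{x_n\}$ converges weakly to a solution if $\sum r_n<\infty$ [8, Corollary 3.1]. It also does so if $\sum r_n^2<\infty$ and $(\Omega)$ holds [8, Corollary 3.2]. Large weights are recommended in [8], and an experiment there favors $\alpha=9/10$ over $\alpha=1/2$.

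It is natural to ask whether these assumptions can be relaxed, and whether convergence for one weight says anything about another. We answer both questions for power step sizes $r_n=\rho n^{-a}$ and constant $\alpha_n=1-\beta$. The answers involve the number

$$\theta:=\beta\rho^{1/a}(2\alpha)^{1-1/a}.\tag{3}$$

- Let $0<a\le1$. For any sequence of continuous functions $\gamma_j:(0,\infty)\to[-1,1]$, we construct a problem in $\mathbb R^3$ on which (V) always holds and the cluster points of (2) form a copy of the interval $[\liminf_j\gamma_j(\theta),\limsup_j\gamma_j(\theta)]$. For $a<1$, it follows that every $F_{\sigma\delta}$ subset of $(0,1)$ is the set of weights giving convergence for some $T$.
- The examples show that $a>1$ is needed without $(\Omega)$, and that $a>1/2$ is needed with $(\Omega)$ for every weight $\alpha>1/2$. In contrast, if $\alpha\le1/2$ and $A$ is a Lipschitz continuous gradient, bounded sequences satisfying (V) and $(\Omega)$ converge weakly for every $a>0$.
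- Let $1/2<a\le1$, and let $A$ be bounded on bounded sets. Consider parameter choices whose runs, from every starting point and index, are bounded and satisfy (V). Among these, convergence of all runs depends only on $\theta$. In particular, it does not depend on the weight when $a=1$.

The closest counterexamples known to us are the oscillating regularization paths of Torralba [9] and the examples of Bolte and Pauwels [10], which include a divergent central path and a Tikhonov path of infinite length. Like them, we build a convex function from nested convex sets. Those examples exhibit the failure of a given path or method, whereas here one mapping prescribes the limit behavior for a continuum of parameter values. The lower bounds in [11] are of a different kind, since they concern a fixed number of iterations.

Two further ideas are borrowed. Steering a family of systems with one control by polynomial approximation comes from ensemble control [12]. Transferring convergence between evolutions through almost-orbits comes from [13, 14].

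Section 2 collects the facts that we need. Section 3 gives the construction and proves the results. Section 4 applies them to the weights $1/2$ and $9/10$, and Section 5 summarizes the paper.

## 2 Preliminaries

We write $d(x,C)$ for the distance from $x$ to $C$, $P_C$ for the metric projection, and $\iota_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere. We put $t_+:=\max\{t,0\}$. An $F_{\sigma\delta}$ set is a countable intersection of countable unions of closed sets.

The following lemma is due to Hahn [15] and Sierpiński [16]. We include a proof of the bounded form that we use.

**Lemma 2.1** *Let $E\subset(0,\infty)$ be an $F_{\sigma\delta}$ set. There are continuous functions $\gamma_j:(0,\infty)\to[0,1]$ such that $\gamma_j(\theta)\to0$ for $\theta\in E$ and $\{\gamma_j(\theta)\}$ diverges for $\theta\notin E$.*

*Proof* First let $F$ be the union of an increasing sequence of relatively closed sets $F_i$. Put $d_i:=\min\{1,d(\cdot,F_i)\}$, with $d_i:=1$ if $F_i$ is empty, and

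$$\psi_n:=\sum_{i\ge1}\min\bigl\{1,(\sqrt n/2-i)_+d_i\bigr\}.$$

Each $\psi_n$ is continuous, and $0\le\psi_{n+1}-\psi_n\le1/8$. At a point of $F$, the value of $\psi_n$ is eventually an integer. At any other point it tends to infinity. Hence $\phi_n:=|\sin\pi\psi_n|$ is eventually zero at each point of $F$, and is at least $1/2$ infinitely often at every other point.

Write $E=\bigcap_{l\ge1} F^{(l)}$ with sets of this kind, and enumerate the corresponding functions $\phi_n^{(l)}/l$ as a single sequence. At a point of $E$, only finitely many terms exceed a given positive number. At any other point, the lower limit is zero and the upper limit is positive. □

### 2.1 Nonexpansivity and proximal mappings

The following facts can be found in [17]. If $T$ is nonexpansive, then $B:=I-T$ satisfies

$$\langle Bx-By,x-y\rangle\ge\tfrac12\|Bx-By\|^2.\tag{4}$$

Moreover, $x_n\rightharpoonup x$ and $Bx_n\to0$ imply $x\in\mathrm{Fix}(T)$.

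For $\alpha\in(0,1)$, the averaged mapping $S:=(1-\alpha)I+\alpha T$ is strongly nonexpansive. It satisfies $\|Sx-u\|<\|x-u\|$ whenever $u\in\mathrm{Fix}(T)$ and $x\notin\mathrm{Fix}(T)$. A mapping is firmly nonexpansive exactly when it equals $(I+N)/2$ for some nonexpansive $N$. In particular, $S$ is firmly nonexpansive if $\alpha\le1/2$.

Let $g$ be proper, lower semicontinuous, and convex. Its *Moreau envelope* is

$$f(z):=\min_y\{g(y)+\tfrac12\|y-z\|^2\},$$

and the minimizer is denoted by $\mathrm{prox}_g(z)$.

- The equality $y=\mathrm{prox}_g(z)$ is equivalent to $z-y\in\partial g(y)$.
- The function $f$ is convex, and $\nabla f=I-\mathrm{prox}_g$ is $1$-Lipschitz continuous.
- The mapping $2\,\mathrm{prox}_g-I=I-2\nabla f$ is nonexpansive, with fixed point set $\operatorname{argmin}g$.
- If $g$ is $\sigma$-strongly convex, where $\sigma\ge0$, then $(1+\sigma)\mathrm{prox}_g$ is firmly nonexpansive.

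### 2.2 Variational inequality

Let $\mathrm{VI}(C,A)$ denote the solution set of the variational inequality for $A$ over a closed convex set $C$. If $A$ is monotone and hemicontinuous, Minty's lemma states that

$$\mathrm{VI}(C,A)=\{z\in C:\langle y-z,Ay\rangle\ge0\text{ for all }y\in C\}.$$

We also use Opial's lemma [17]: if $\lim_n\|x_n-u\|$ exists for every $u$ in a nonempty set that contains all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of that set.

All our examples describe the same variational inequality. Only the mapping $T$ will vary.

**Example 2.1** Let $D\subset\mathbb R^2$ be the closed disc of radius $2$ about the origin, and let $e_3:=(0,0,1)$. Put

$$C:=D\times[-1,0],\qquad Ax:=-e_3\quad(x\in\mathbb R^3).$$

Then $A$ is the gradient of a linear function, and $\mathrm{VI}(C,A)=D\times\{0\}$.

## 3 Limit behavior of optimization over fixed point set

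Throughout this section, $T$ is nonexpansive with $\mathrm{Fix}(T)\ne\emptyset$, and $A$ is monotone and hemicontinuous. For a fixed exponent $a>0$, we study the following case of (2).

**Algorithm 3.1**

Step 0. Take $\alpha,\rho\in(0,1)$, $\beta\in(0,1]$, an index $n_0\ge1$, and $x_{n_0}\in H$. Set $n:=n_0$.

Step 1. With $r_n:=\rho n^{-a}$, compute

$$z_n:=x_n-r_nAx_n,\qquad y_n:=(1-\alpha)z_n+\alpha Tz_n,\qquad x_{n+1}:=(1-\beta)x_n+\beta y_n.$$

Step 2. Increase $n$ by one and return to Step 1.

Any sequence $\{x_n\}_{n\ge n_0}$ obtained in this way is called a *run* with parameters $(\alpha,\beta,\rho)$. Our first lemma is contained in the proof of [8, Theorem 3.1].

**Lemma 3.1** *If a run satisfies* (V) *and both $\{x_n\}$ and $\{Ax_n\}$ are bounded, then its weak cluster points belong to $\mathrm{VI}(\mathrm{Fix}(T),A)$.*

*Proof* We have $z_n-x_n\to0$ and

$$\alpha(z_n-Tz_n)=-r_nAx_n+o(r_n).\tag{5}$$

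Thus all weak cluster points lie in $\mathrm{Fix}(T)$. For $u\in\mathrm{Fix}(T)$, (4), (5), and the monotonicity of $A$ give

$$0\le \frac{\alpha}{r_n}\langle z_n-Tz_n,z_n-u\rangle=\langle Ax_n,u-x_n\rangle+o(1)\le\langle Au,u-x_n\rangle+o(1).$$

The assertion follows from Minty's lemma. □

We next construct a mapping for which Algorithm 3.1 carries out a prescribed list of planar gradient flows, each for time $\theta$.

Let $0<a\le1$ and $b:=1/a-1\ge0$. Suppose that we are given convex quadratic polynomials $h_k$ on $\mathbb R^2$ and tolerances $\zeta_k>0$, for $k\ge1$. By reducing the tolerances, we may assume that $1\ge\zeta_1\ge\zeta_2\ge\cdots$. Let $\sigma_k\ge0$ be the least eigenvalue of $\nabla^2h_k$, and let $L_k\ge1$ bound $|h_k|$, $\|\nabla h_k\|$, and $\|\nabla^2h_k\|$ on $D$.

Choose $1>R_1>R_2>\cdots>0$ successively, so small that

$$L_kR_k^{1/k}\le2^{-k}\zeta_k,\qquad L_k^2\eta_k\le2^{-k}\zeta_k,\qquad\text{where }\eta_k:=\frac1{\log(R_k/R_{k+1})}.\tag{6}$$

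For $w\in D$, define

$$\varphi(u,w):=\begin{cases}u^b\bigl(3\cdot2^{-k}-\eta_kh_k(w)\bigr),&R_{k+1}<u\le R_k,\\ 2u^b,&u>R_1.\end{cases}$$

The factor in parentheses lies in $[2^{1-k},2^{2-k}]$. Hence $\varphi$ is positive, nondecreasing in $u$, and concave in $w$. Moreover, uniformly in $w\in D$,

$$\varphi(u,w)\le2u^b,\qquad \varphi(u,w)=o(u^b)\quad(u\downarrow0).\tag{7}$$

Put

$$g_0(w,s):=\int_0^\infty\bigl(s-\varphi(u,w)\bigr)_+\,du\qquad(w\in D,\ s\in\mathbb R),$$

and put $g_0(w,s):=+\infty$ for $w\notin D$. This function is convex, and it is lower semicontinuous by Fatou's lemma. It is nonnegative and vanishes exactly on $D\times(-\infty,0]$. Finally, define

$$g:=g_0+\iota_{\{s\ge-1\}},\qquad T:=2\,\mathrm{prox}_g-I=I-2\nabla f,\tag{8}$$

where $f$ is the Moreau envelope of $g$. Then $T$ is nonexpansive, and $\mathrm{Fix}(T)$ is the cylinder $C$ of Example 2.1.

**Lemma 3.2** *Let $(\hat w,\hat s):=\mathrm{prox}_g(w,s)$ and $M:=s-\hat s$. If $s\le0$, then $(\hat w,\hat s)=P_C(w,s)$ and $M\le0$. If $s>0$, then $M>0$,*

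$$0\le\hat s\le\varphi(2M,\hat w),\tag{9}$$

*and*

$$w-\hat w\in\partial\iota_D(\hat w)+\sum_{k\ge1}\lambda_k(M)\nabla h_k(\hat w),\qquad \lambda_k(M):=\eta_k\int_{R_{k+1}}^{R_k}u^b\,\mathbf 1_{\{u<M\}}\,du.\tag{10}$$

*Proof* If $s\le0$, the projection of $(w,s)$ onto $D\times[-1,\infty)$ lies in $C$, where $g$ vanishes. This proves the first assertion.

Let $s>0$. Then $\hat s\ge0$, because otherwise replacing $\hat s$ by $0$ would reduce the distance to $(w,s)$ without changing $g$. Since $g$ and $g_0$ agree near $(\hat w,\hat s)$, we obtain

$$(w-\hat w,M)\in\partial g_0(\hat w,\hat s).\tag{11}$$

If $\hat s=0$, then $M=s>0$. If $\hat s>0$, then $M>0$ follows from (11) and $g_0(\hat w,\hat s)>0=g_0(\hat w,0)$.

For $w'\in D$, let $\Gamma(t,w'):=\int_0^t\varphi(u,w')\,du$ for $t\ge0$, and let $\Gamma(t,w'):=+\infty$ for $t<0$. Since $\varphi$ is nondecreasing in $u$, the convex functions $\Gamma(\cdot,w')$ and $g_0(w',\cdot)$ are conjugate to each other. By (11), $\hat s$ is therefore a subgradient of $\Gamma(\cdot,\hat w)$ at $M$, which gives (9).

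Relation (11) also implies, for all $w'\in D$ and $s'\in\mathbb R$,

$$g_0(w',s')-Ms'\ge-\Gamma(M,\hat w)+\langle w-\hat w,w'-\hat w\rangle.$$

The infimum of the left side over $s'$ is $-\Gamma(M,w')$. Up to a constant independent of $w'$, this equals $\sum_k\lambda_k(M)h_k(w')$. By (6), this series and the series of its gradients converge uniformly on $D$. This proves (10). □

In the next two lemmas, $T$ is given by (8) and $A\equiv-e_3$. For a run, write $z_n=(w_n,s_n)\in\mathbb R^2\times\mathbb R$, and let $M_n$ be the third coordinate of $\nabla f(z_n)$. Put

$$\tau:=2\alpha\beta\in(0,2),\qquad c:=\frac{\rho}{2\alpha},\qquad \tilde r_n:=\beta r_n+r_{n+1}-r_n.$$

Then $\theta=\tau c^{1/a}$, and Step 1 becomes

$$v_n:=z_{n+1}-z_n=\tilde r_ne_3-\tau\nabla f(z_n).\tag{12}$$

Constants denoted by $K$ or implicit in $O(\cdot)$ may depend on $T$ and on the run.

**Lemma 3.3** *Every run is bounded and satisfies* (V) *and $s_n\to0$. Moreover,*

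$$M_n=cn^{-a}(1+\varepsilon_n),\qquad\varepsilon_n\to0.\tag{13}$$

*If $a<1$, then $\varepsilon_n=O(n^{-(1-a)/3})$.*

*Proof* The mapping $G:=I-\tau\nabla f$ is averaged and has fixed point set $C$. Fix $\varepsilon>0$. By compactness, there is $\delta>0$ such that $d(Gz,C)\le\varepsilon-\delta$ whenever $d(z,C)=\varepsilon$. If $d(z,C)\ge\varepsilon$, compare $z$ with the point of the segment $[P_Cz,z]$ at distance $\varepsilon$ from $C$. Nonexpansivity gives $d(Gz,C)\le d(z,C)-\delta$. Hence

$$d(z_{n+1},C)\le\max\{d(z_n,C)-\delta,\varepsilon\}+|\tilde r_n|.$$

It follows that $d(z_n,C)\to0$. In particular, the run is bounded, $v_n\to0$, and $\limsup_ns_n\le0$.

By Lemma 3.2, $s_n\le0$ implies $s_{n+1}\ge s_n+\tilde r_n$. The numbers $\tilde r_n$ are eventually positive and have infinite sum. Thus $s_n>0$ infinitely often, and for large $n$ the sequence $\{s_n\}$ can decrease only from a positive value. Since $v_n\to0$, we get $s_n\to0$. Consequently,

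$$\delta_N:=\sup_{n\ge N}d(z_n,D\times\{0\})\to0.$$

The Lipschitz continuity of $\nabla f$ and (12) yield

$$(1-\tau/2)\|v_n\|^2\le\tau\bigl(f(z_n)-f(z_{n+1})\bigr)+\tilde r_n(s_{n+1}-s_n).$$

The function $f$ is convex, nonnegative, and zero on $C$, so

$$\tau f(z_N)\le\tau\|\nabla f(z_N)\|\delta_N\le(\|v_N\|+|\tilde r_N|)\delta_N.$$

Since $|\tilde r_{n+1}-\tilde r_n|\le Kn^{-a-1}$, summation by parts gives

$$\sum_{n\ge N}\|v_n\|^2\le K\delta_N\bigl(\|v_N\|+N^{-a}\bigr).\tag{14}$$

The nonexpansivity of $G$ also gives $\|v_{n+1}\|\le\|v_n\|+Kn^{-a-1}$.

Put $u_n:=n^a\|v_n\|$. Let $n$ be large and $1\le\ell\le n/2$. Use (14) to bound the smallest of $\|v_{n-\ell}\|,\dots,\|v_{n-1}\|$, and then apply the last inequality at most $\ell$ times. We obtain

$$u_n\le K\sqrt{\delta_{n-\ell}(u_{n-\ell}+1)\,n^a/\ell}+K\ell/n.\tag{15}$$

The choice $\ell=\lfloor n/2\rfloor$ gives $u_n\le K\sqrt{u_{n-\ell}+1}+K$, so $\{u_n\}$ is bounded by induction. The choice $\ell=\lfloor\varepsilon n\rfloor$, with $\varepsilon$ arbitrarily small, then gives $u_n\to0$. If $a<1$, the choice $\ell=\lfloor n^{(2+a)/3}\rfloor$ gives $u_n=O(n^{-(1-a)/3})$.

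The remaining assertions follow from the identities

$$\beta(y_n-x_n)=v_n+(r_n-r_{n+1})e_3,\qquad \tau M_n=\tilde r_n-\langle v_n,e_3\rangle.\qquad\square$$

**Lemma 3.4** *For every run there are $k_0$ and indices $n_{k_0}<n_{k_0+1}<\cdots$ with the following property. If $k\ge k_0$ and $\omega:[0,2\theta]\to D$ satisfies $\dot\omega=-\nabla h_k(\omega)$, then*

$$\|w_{n_{k+1}}-\omega(\theta)\|\le e^{-\sigma_k\theta/4}\|w_{n_k}-\omega(0)\|+\zeta_k,\tag{16}$$

*and*

$$d\bigl(w_n,\omega([0,2\theta])\bigr)\le\|w_{n_k}-\omega(0)\|+\zeta_k\qquad(n_k\le n\le n_{k+1}).\tag{17}$$

*Proof* Discard finitely many terms of the run so that $M_n>0$ throughout. Let $n_k$ be the first index from which $M_n\le R_k$ always holds. With $\nu(u):=(c/u)^{1/a}$, (13) says that $\nu(M_n)=n+o(n)$. Thus $n_k\sim\nu(R_k)$, and $\{n_k\}$ is eventually strictly increasing.

We call $n_k\le n<n_{k+1}$ *phase* $k$. From now on $k$ is large, and all constants are independent of $k$ and $\omega$. In phase $k$, we have $\lambda_j(M_n)=0$ for $j<k$. Since $\lambda_j(M)\le\eta_jR_j^{1/a}$, we also have

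$$n_j\sup_M\lambda_j(M)=O(\eta_j).\tag{18}$$

We first show that $\Theta_k:=\tau\sum_{n_k\le n<n_{k+1}}\lambda_k(M_n)$ satisfies

$$L_k|\Theta_k-\theta|=O(2^{-k}\zeta_k).\tag{19}$$

Suppose that $a<1$. Lemma 3.3 gives $\nu(M_n)=n+O(n^{1-(1-a)/3})$. Therefore

$$\#\{n:M_n>u\}=\nu(u)\bigl(1+O(u^{(1-a)/(3a)})\bigr)\qquad(u\downarrow0).$$

The terms $\lambda_k(M_n)$ vanish for $n\ge n_{k+1}$, and by (18) those with $n<n_k$ have sum $O(\eta_k)$. Since $\tau u^b\nu(u)=\theta/u$, we get

$$\Theta_k=\tau\eta_k\int_{R_{k+1}}^{R_k}u^b\,\#\{n:M_n>u\}\,du+O(\eta_k)=\theta+O\bigl(R_k^{(1-a)/(3a)}+\eta_k\bigr).$$

Now (6) gives (19).

Suppose that $a=1$. In phase $k$ we have $\lambda_k(M_n)=\eta_k(M_n-R_{k+1})_+$, and $n_{k+1}R_{k+1}=O(1)$. Summing the third coordinate of (12) gives

$$\tau\sum_{n_k\le n<n_{k+1}}M_n=\beta\rho\log\frac{n_{k+1}}{n_k}+O(1)=\frac{\theta}{\eta_k}+O(1).$$

Hence $\Theta_k=\theta+O(\eta_k)$, and (19) holds in this case too.

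We now compare the run with $\omega$. For $n$ in phase $k$, put

$$\lambda:=\lambda_k(M_n)\le\eta_k,\qquad J_n:=\mathrm{prox}_{\iota_D+\lambda h_k},\qquad G_n:=(1-\tau)I+\tau J_n.$$

Let $\hat w_n$ be the planar component of $\mathrm{prox}_g(z_n)$. By (10),

$$\hat w_n=J_n\Bigl(w_n-\sum_{j>k}\lambda_j(M_n)\nabla h_j(\hat w_n)\Bigr).$$

Since $w_{n+1}=(1-\tau)w_n+\tau\hat w_n$, (18) and (6) imply

$$\sum_{n_k\le n<n_{k+1}}\|w_{n+1}-G_nw_n\|=O\Bigl(\sum_{j>k}\eta_jL_j\Bigr)=O(2^{-k}\zeta_k).\tag{20}$$

The mapping $(1+\lambda\sigma_k)J_n$ is firmly nonexpansive, $\lambda\sigma_k\le2^{-k}$, and $\tau<2$. For large $k$, the Lipschitz constant of $G_n$ is therefore at most

$$\left|1-\tau+\frac{\tau}{2(1+\lambda\sigma_k)}\right|+\frac{\tau}{2(1+\lambda\sigma_k)}=1-\frac{\tau\lambda\sigma_k}{1+\lambda\sigma_k}\le e^{-\tau\lambda\sigma_k/2}.\tag{21}$$

Put $t_n:=\tau\sum_{n_k\le i<n}\lambda_k(M_i)$. By (19), both $t_{n+1}$ and $t_n+\lambda$ lie in $[0,2\theta]$. Since $\omega$ takes values in $D$,

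$$J_n\bigl(\omega(t_n+\lambda)-\lambda\dot\omega(t_n+\lambda)\bigr)=\omega(t_n+\lambda).$$

As $\|\ddot\omega\|\le L_k^2$, the argument of $J_n$ here is within $L_k^2\lambda^2/2$ of $\omega(t_n)$. Taylor's formula now gives

$$\|G_n\omega(t_n)-\omega(t_{n+1})\|\le2\tau L_k^2\lambda^2.$$

Over phase $k$, these errors sum to at most $2\Theta_kL_k^2\eta_k=O(2^{-k}\zeta_k)$. Together with (20) and (21), this yields

$$\|w_n-\omega(t_n)\|\le e^{-\sigma_kt_n/2}\|w_{n_k}-\omega(0)\|+O(2^{-k}\zeta_k)\qquad(n_k\le n\le n_{k+1}).$$

Finally, $t_{n_{k+1}}=\Theta_k\ge\theta/2$ and $\|\omega(\Theta_k)-\omega(\theta)\|\le L_k|\Theta_k-\theta|$. By (19), both (16) and (17) hold once $k$ is large enough. □

We can now prove the main result.

**Theorem 3.1** *Let $0<a\le1$, let $C$ and $A$ be as in Example* 2.1, *and let $\gamma_j:(0,\infty)\to[-1,1]$, $j\ge1$, be continuous. There is a nonexpansive mapping $T$ on $\mathbb R^3$ with $\mathrm{Fix}(T)=C$ such that every run of Algorithm* 3.1, *for every choice of $(\alpha,\beta,\rho)$, has the following properties.*

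(i) *It is bounded and satisfies* (V).

(ii) *With $\theta$ given by* (3), *its set of cluster points is*

$$\{0\}\times\Bigl[\liminf_{j\to\infty}\gamma_j(\theta),\ \limsup_{j\to\infty}\gamma_j(\theta)\Bigr]\times\{0\}.$$

(iii) *If $a\le1/2$ and $\alpha>1/2$, it satisfies $(\Omega)$.*

*Proof* Write points of $\mathbb R^2$ as $(p,q)$. There are three steps:

(a) Find a cycle of gradient flows that moves $(0,q)$ slightly toward $(0,\gamma_j(\theta))$, simultaneously for all $\theta\in[1/j,j]$.

(b) Encode repetitions of these cycles in $T$, and prove (i) and (ii).

(c) Prove (iii).

(a) Fix $j$. The functions $(1-t^i)/(1-t)$, $i\ge1$, span the polynomials in $t$. By the Weierstrass theorem with $t=e^{-\theta}$, there are $m\ge1$ and $c_1,\dots,c_m\in\mathbb R$ such that

$$\Bigl|\sum_{i=1}^mc_i(1-e^{-i\theta})-\theta\gamma_j(\theta)\Bigr|\le\frac{\theta}{2j}\qquad(\theta\in[1/j,j]).\tag{22}$$

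For $\epsilon\in(0,1)$, define

$$\phi_i(p,q):=\frac{i\,(p+\epsilon^2q-\epsilon c_i)^2}{2(1+\epsilon^4)},\qquad \psi(p,q):=\frac{p^2}{2\epsilon}+\frac{\epsilon^3q^2}{2m}.$$

In time $t$, their gradient flows send $(p,q)$ respectively to

$$(p,q)+(1-e^{-it})\frac{\epsilon c_i-p-\epsilon^2q}{1+\epsilon^4}\,(1,\epsilon^2)\qquad\text{and}\qquad\bigl(e^{-t/\epsilon}p,\ e^{-t\epsilon^3/m}q\bigr).$$

A *$j$-cycle* is the list $\phi_1,\psi,\phi_2,\psi,\dots,\phi_m,\psi$. The least eigenvalues of its $2m$ Hessians sum to $\epsilon^3$.

Start at $(0,q)$ with $|q|\le1$, and follow each flow of the cycle for time $\theta\in[1/j,j]$. In the following estimates, the constants depend only on $j$, $m$, and the $c_i$. Starting from first coordinate $O(\epsilon^4)$, the flow of $\phi_i$ makes the first coordinate $O(\epsilon)$ and adds $\epsilon^3c_i(1-e^{-i\theta})+O(\epsilon^4)$ to the second. The following flow of $\psi$ returns the first coordinate to $O(\epsilon^4)$ and adds $-\epsilon^3\theta q/m+O(\epsilon^4)$ to the second. The cycle therefore ends at

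$$\Bigl(0,\ q+\epsilon^3\Bigl[\sum_{i=1}^mc_i(1-e^{-i\theta})-\theta q\Bigr]\Bigr)+O(\epsilon^4).$$

Each of its arcs, even if prolonged to time $2\theta$, stays within $O(\epsilon)$ of $(0,q)$.

In view of (22), we can fix $\epsilon=\epsilon_j$ so small that the following statements hold for all $|q|\le1$ and $\theta\in[1/j,j]$, where $\kappa:=\epsilon_j^3\theta$:

- We have $\kappa\le1$ and $2m\epsilon_j^4\le\kappa/j$.
- The prolonged arcs stay within $1/j$ of $(0,q)$, and hence in $D$.
- The cycle ends within $\kappa/j$ of $\bigl(0,(1-\kappa)q+\kappa\gamma_j(\theta)\bigr)$.

(b) Let *stage* $j$ consist of $\lceil j^2\epsilon_j^{-3}\rceil$ copies of the $j$-cycle. Concatenate the stages to obtain $h_1,h_2,\dots$, and assign the tolerance $\epsilon_j^4$ to each function in stage $j$. Define $T$ by (8). Assertion (i) follows from Lemma 3.3.

Fix a run. Start from a stage so late that Lemma 3.4 applies and $\theta\in[1/j,j]$ from then on. Number the remaining cycles by $l=1,2,\dots$, and let $j(l)$ be the stage containing cycle $l$. Define

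$$\kappa_l:=\epsilon_{j(l)}^3\theta,\qquad q_1:=0,\qquad q_{l+1}:=(1-\kappa_l)q_l+\kappa_l\gamma_{j(l)}(\theta).$$

Then $|q_l|\le1$, and the sum of $\kappa_l$ over stage $j$ is at least $j$. During that stage, $q_l$ moves monotonically toward $\gamma_j(\theta)$ and ends within $2e^{-j}$ of it. Hence

$$\liminf_lq_l=\liminf_j\gamma_j(\theta),\qquad\limsup_lq_l=\limsup_j\gamma_j(\theta).\tag{23}$$

Let $E_l:=\|w_{n_k}-(0,q_l)\|$, where $h_k$ is the first function of cycle $l$. Apply (16) to the $2m$ successive arcs of that cycle starting from $(0,q_l)$. Step (a) gives

$$E_{l+1}\le e^{-\kappa_l/4}E_l+\frac{2\kappa_l}{j(l)}\le\Bigl(1-\frac{\kappa_l}8\Bigr)E_l+\frac{\kappa_l}{8}\cdot\frac{16}{j(l)}.$$

Since $\sum_l\kappa_l=\infty$ and $j(l)\to\infty$, it follows that $E_l\to0$. By (16) and (17), every index $n$ in a phase of cycle $l$ satisfies

$$\|w_n-(0,q_l)\|\le E_l+2/j(l).$$

Now $x_n=(w_n,s_n-r_n)$, so its first and third coordinates tend to zero. Its second coordinate has the lower and upper limits in (23). Every intermediate value is also a cluster value, because $x_{n+1}-x_n\to0$. This proves (ii).

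(c) If $a\le1/2$, then $b\ge1$. By (7), (9), and (13),

$$s_n=M_n+o(M_n)=\frac{r_n}{2\alpha}(1+o(1)).$$

For all $u\in D\times\{0\}$, we therefore have

$$\langle x_n-u,Ax_n\rangle=r_n-s_n=r_n\Bigl(1-\frac1{2\alpha}+o(1)\Bigr).$$

This number is independent of $u$, and it is eventually positive if $\alpha>1/2$. □

**Remark 3.1** By (8), $T$ is a gradient step of length $2$ for a convex function with a $1$-Lipschitz continuous gradient. The examples are thus convex bilevel minimization problems of the type in [8, Examples 2.1 and 2.3(i)].

**Remark 3.2** Let $1/2<a<1$. Lemma 3.2 and (7) give the error bound

$$d(z,C)\le\|z-Tz\|+2\|z-Tz\|^{1/a-1}\qquad(z\in\mathbb R^3).$$

No larger exponent is compatible with a divergent run satisfying Theorem 3.1(i). Indeed, (5) gives $\|x_n-Tx_n\|=O(r_n)$, so a larger exponent would imply $\sum_nr_nd(x_n,C)<\infty$. For each solution $u$,

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+2r_nd(x_n,C)+r_n^2.$$

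Lemma 3.1 and Opial's lemma would then give convergence. This is a summability argument of the kind used in [4, 5].

The next theorem shows that, for square-summable step sizes, the role of $\theta$ is not special to our construction.

**Theorem 3.2** *Let $H$ be any real Hilbert space, let $1/2<a\le1$, and let $A$ be bounded on bounded sets. Suppose that $(\alpha,\beta,\rho)$ and $(\alpha',\beta',\rho')$ give the same value of $\theta$. If every run with the second triple converges weakly, then so does every bounded run with the first triple that satisfies* (V). *The same statement holds for strong convergence.*

*Proof* Put $B:=I-T$, $\mu:=\alpha\beta$, and $\mu':=\alpha'\beta'$. By (3),

$$\Lambda:=\beta\rho\mu^{a-1}=2^{1-a}\theta^a=\beta'\rho'(\mu')^{a-1}.$$

Let $\{x_n\}$ be a bounded run with the first triple that satisfies (V). Then

$$x_{n+1}=x_n-\mu V_n,\qquad V_n:=Bz_n+\Lambda(\mu n)^{-a}Ax_n=O(n^{-a}).$$

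Let $X$ be the piecewise affine curve with $X(\mu n)=x_n$, and put $\bar x_m:=X(\mu'm)$ for large $m$. Then $(\bar x_m-\bar x_{m+1})/\mu'$ is a convex combination of vectors $V_n$ with $|\mu n-\mu'm|\le1$. For these $n$,

$$\bar x_m-x_n=O(m^{-a}),\qquad(\mu n)^{-a}-(\mu'm)^{-a}=O(m^{-2a}).$$

Start a run $\{x'_m\}$ with the second triple at a large index $m_0$, with $x'_{m_0}:=\bar x_{m_0}$. Put $W_m:=x'_m-\bar x_m$, and suppose that $\|W_m\|\le1$. Then $x_m'$ lies in a fixed bounded set, so the constants below are independent of $m$ and $m_0$.

The vector $W_{m+1}$ is a convex combination of vectors of the form

$$W_m-\mu'\Delta-\beta'\rho'm^{-a}(Ax'_m-Ax_n)+O(m^{-2a}),\qquad\Delta:=Bz'_m-Bz_n.\tag{24}$$

Both $x'_m-x_n$ and $z'_m-z_n$ equal $W_m+O(m^{-a})$. By (4) and the monotonicity of $A$,

$$\langle W_m,\Delta\rangle\ge\tfrac12\|\Delta\|^2-O(m^{-a})\|\Delta\|,\qquad\langle W_m,Ax'_m-Ax_n\rangle\ge-O(m^{-a}).$$

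Since $0<\mu'<1$, the squared norm of (24) is at most

$$\|W_m\|^2-\mu'(1-\mu')\|\Delta\|^2+O\bigl(m^{-a}\|\Delta\|+m^{-2a}\bigr)\le\|W_m\|^2+Km^{-2a}.$$

By convexity, the same bound holds for $\|W_{m+1}\|^2$. For sufficiently large $m_0$, induction gives

$$\sup_{m\ge m_0}\|W_m\|^2\le K\sum_{m\ge m_0}m^{-2a}\le1.$$

The middle expression tends to zero as $m_0\to\infty$. Thus, for every $\varepsilon>0$, the bounded sequence $\{\bar x_m\}$ is eventually within $\varepsilon$ of a weakly convergent sequence. It is therefore weakly Cauchy, and hence weakly convergent. Under the assumption of strong convergence, it is Cauchy in norm. The result follows because $\|x_n-\bar x_{\lfloor\mu n/\mu'\rfloor}\|\to0$. □

We next show that the restriction $\alpha>1/2$ in Theorem 3.1(iii) cannot be removed.

**Theorem 3.3** *Let $H$ be any real Hilbert space, let $a>0$ and $\alpha\le1/2$, and let $A=\nabla F$, where $F$ is convex and $\nabla F$ is $L$-Lipschitz continuous. Suppose that $\mathrm{VI}(\mathrm{Fix}(T),A)\ne\emptyset$. Then every bounded run satisfying* (V) *and $(\Omega)$ converges weakly to a solution.*

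*Proof* Let $u$ be a solution. Firm nonexpansivity gives $\langle z_n-y_n,y_n-u\rangle\ge0$, that is,

$$\|y_n-u\|^2\le\|x_n-u\|^2-\|y_n-x_n\|^2-2r_n\langle Ax_n,y_n-u\rangle.$$

For large $n$, $(\Omega)$ and the Lipschitz continuity of $\nabla F$ imply

$$\beta\langle Ax_n,y_n-u\rangle\ge\langle Ax_n,x_{n+1}-x_n\rangle\ge F(x_{n+1})-F(x_n)-\frac{L\beta^2}2\|y_n-x_n\|^2.$$

Once $L\beta r_n\le1$, we obtain

$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2+2r_n\bigl(F(x_n)-F(x_{n+1})\bigr).$$

The sequence $\{F(x_n)\}$ is bounded and $r_n\downarrow0$, so $\sum_nr_n(F(x_n)-F(x_{n+1}))$ converges by Dirichlet's test. Subtracting twice its partial sums from $\|x_n-u\|^2$ gives a bounded, eventually nonincreasing sequence. Hence $\lim_n\|x_n-u\|$ exists. Lemma 3.1 and Opial's lemma finish the proof. □

These theorems have the following consequences.

**Corollary 3.1** *Fix $a\in(0,1)$, $\beta\in(0,1]$, and $\rho\in(0,1)$. For $E\subset(0,1)$, the following are equivalent.*

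(i) *$E$ is an $F_{\sigma\delta}$ set.*

(ii) *For some instance of Problem* (1) *in a finite-dimensional space, with $A$ continuous, and for some $x_1$, the run from $x_1$ converges exactly when $\alpha\in E$.*

(iii) *There is a nonexpansive $T$ on $\mathbb R^3$ with $\mathrm{Fix}(T)=C$ such that, for the problem in Example* 2.1, *all runs are bounded and satisfy* (V), *every run with $\alpha\in E$ converges to the solution $0$, and no run with $\alpha\notin E$ converges.*

*Proof* Assume (i). Formula (3) defines a homeomorphism $\alpha\mapsto\theta$ of $(0,\infty)$ onto itself. Apply Lemma 2.1 to the image of $E$, and then apply Theorem 3.1. This gives (iii), which implies (ii).

Under (ii), each $x_n$ is a continuous function of $\alpha$, and

$$E=\bigcap_{l\ge1}\bigcup_{N\ge1}\bigcap_{m,n\ge N}\{\alpha:\|x_m(\alpha)-x_n(\alpha)\|\le1/l\}.$$

This proves (i). □

**Corollary 3.2** *For each $a\in(0,1]$, there is a nonexpansive $T$ on $\mathbb R^3$ with $\mathrm{Fix}(T)=C$ for which no run converges on the problem in Example* 2.1, *although the following statements hold.*

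(i) *Every run satisfies all assumptions of* [8, Corollary 3.1] *except $\sum r_n<\infty$.*

(ii) *If $a>1/2$, every run satisfies all assumptions of* [8, Corollary 3.2] *except $(\Omega)$.*

(iii) *If $a\le1/2$, every run with $\alpha>1/2$ satisfies all assumptions of* [8, Corollary 3.2] *except $\sum r_n^2<\infty$.*

*Proof* Take $\gamma_j\equiv(-1)^j$ in Theorem 3.1. □

**Corollary 3.3** *Let $a=1$, fix $\beta$ and $\rho$, and let $A$ be bounded on bounded sets. Suppose that all runs, for all weights, are bounded and satisfy* (V). *Then the set of weights for which every run converges weakly is either $\emptyset$ or $(0,1)$. Both cases occur.*

*Proof* Here $\theta=\beta\rho$, so Theorem 3.2 applies to any two weights. The choices $\gamma_j\equiv(-1)^j$ and $\gamma_j\equiv0$ in Theorem 3.1 give the two cases. □

## 4 Examples

We keep the constants $\beta=1/2$ and $\rho=10^{-3}$ of the experiment in [8], but replace its exponent $1.001$ by $a=3/4$. The step sizes remain square summable. The iteration for Example 2.1 is

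$$y_n=\bigl((1-\alpha)I+\alpha T\bigr)\Bigl(x_n+\frac{10^{-3}}{n^{3/4}}e_3\Bigr),\qquad x_{n+1}=\frac{x_n+y_n}{2},\tag{25}$$

and $\theta(\alpha)=5\cdot10^{-5}(2\alpha)^{-1/3}$. The phases in our construction are too long to simulate, so the statements below are deductions from Section 3.

**Example 4.1** Apply Theorem 3.1 with

$$\gamma_j(\theta):=(-1)^j\min\bigl\{1,\,j\,(\theta(1/2)-\theta)_+\bigr\}.$$

For $\alpha\le1/2$, every run of (25) converges to the origin. For $\alpha>1/2$, and in particular for $\alpha=9/10$, every run clusters at each point of the segment $\{0\}\times[-1,1]\times\{0\}$.

By (5), $\|z_n-Tz_n\|\sim r_n/\alpha$. The weight $9/10$ therefore does reduce this feasibility residual, asymptotically to $5/9$ of its value for the weight $1/2$. Both weights satisfy (V), and for both the objective values tend to the optimum. Nevertheless, only the smaller of the two gives convergent iterates.

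**Example 4.2** With

$$\gamma_j(\theta):=(-1)^j\min\bigl\{1,\,j\,|\theta-\theta(9/10)|\bigr\},$$

iteration (25) converges for $\alpha=9/10$ and for no other weight. By Corollary 3.1, there is also a mapping $T$ for which it converges exactly when $\alpha$ is rational.

**Example 4.3** The triples

$$\bigl(9/10,\ 1/2,\ 10^{-3}\bigr)\qquad\text{and}\qquad\bigl(1/2,\ 1/2,\ (5/9)^{1/4}10^{-3}\bigr)$$

have the same $\theta$ when $a=3/4$. Suppose that $A$ is bounded on bounded sets and that the runs of both triples are bounded and satisfy (V). By Theorem 3.2, all runs converge weakly for one triple exactly when they do for the other. As far as convergence is concerned, raising the weight then amounts to rescaling the step sizes.

## 5 Conclusion

We examined the algorithm of [8] with step sizes $\rho n^{-a}$ and a constant averaging parameter. For $a<1$, its convergence sets in the weight are exactly the $F_{\sigma\delta}$ sets, in the sense of Corollary 3.1. All of them occur for one linear minimization problem in $\mathbb R^3$, with the residual condition satisfied. Under the assumptions of Corollary 3.3, the weight has no effect on convergence of all runs when $a=1$.

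The same construction shows that neither convergence theorem in [8] extends to a larger range of exponents, and that the sign condition cannot be omitted. For Lipschitz continuous gradients and bounded runs satisfying (V) and $(\Omega)$, square summability of these step sizes is needed exactly for the weights $\alpha>1/2$. We do not know whether Corollary 3.1 remains true with $\mathbb R^3$ replaced by a planar problem.
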